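# Guaranteeing MMS for All but One Agent Can Cost the Last Agent Ω(log n / log log n) Shares of Chores

Claude

*Autonomous unpublished manuscript*

## Abstract

An allocation of indivisible chores to $n$ agents with additive costs is $\alpha$-AMMS if $n-1$ agents bear at most their maximin share (MMS) and the last agent bears at most $\alpha$ times hers. Qiu, Wu, Zhang and Zhou showed that $\alpha=(n+1)^2/4n$ is achievable for $n\ge5$ and asked whether a constant is. For every sufficiently large $n$, we construct an instance that requires $\alpha=\Omega(\log n/\log\log n)$. The best bound we can derive from earlier work is $\Omega(\log^*n)$. The same construction shows that 1-out-of-$(n-k)$ MMS allocations of chores cannot be guaranteed unless $k=\Omega(\log n/\log\log n)$.

## 1 Introduction

The maximin share [2] is a standard benchmark for dividing indivisible items. For chores, it is the smallest cost an agent can secure by splitting the chores into $n$ bundles and taking the worst one. Allocations that meet every share need not exist [1, 8, 11]. The usual remedy lets everyone exceed her share by a common factor, and with additive costs this factor tends to $1$ as $n$ grows [12].

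**All-but-one MMS.** Qiu, Wu, Zhang and Zhou [17] proposed to place the whole excess on one agent, who may bear $\alpha$ times her share. They obtained $\alpha=9/8$ for three agents, $4/3$ for four, and $(n+1)^2/4n$ for $n\ge5$. They left open whether $\alpha$ can be bounded by a constant. Lin, Wu and Zhou [13, Appendix B] have since made the ratio sublinear. We ask how far such improvements can go.

> *If everyone else keeps her exact share, how much must the last agent be prepared to bear?*

### 1.1 Our Results

Agents with the same cost function are said to have the same *type*. Our main construction shows that the ratio can grow linearly in the number of types.

**Result 1** (Theorem 3.1). *There is a constant $c$ such that, for all $D\ge2$ and $n\ge D^{cD}$, some instance with $n$ agents and $D$ types has no $\alpha$-AMMS allocation with $\alpha<(D-1)/96$.*

Taking $D$ as large as possible gives a nearly logarithmic bound. It holds even if the excess may be divided among several agents.

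**Result 2** (Theorem 4.1). *For every sufficiently large $n$ there is an instance in which every $\alpha$-AMMS allocation has $\alpha=\Omega(\log n/\log\log n)$. More generally, if $k$ agents bear at most $\alpha$ times their shares and all others bear at most their shares, then $k\alpha=\Omega(\log n/\log\log n)$.*

**Result 3** (Theorem 4.2). *For sufficiently large $n$, guaranteeing 1-out-of-$(n-k)$ MMS allocations of chores requires $k=\Omega(\log n/\log\log n)$.*

These results are asymptotic. They do not affect the bounds for three or four agents, and we do not prove a matching upper bound.

The instance contains a sequence of large chores, ordered by difficulty. One type is the majority. An agent of any other type $\ell$ either falls short of the majority's ability on a long interval of this sequence, or exceeds it on a much shorter interval. The two effects cancel in her own MMS partition. Each type works at its own scale. If every type is spread evenly along the sequence, we can find $D-1$ nested shortfalls, one per minority type, at a point that no gain reaches.

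The main difficulty is to force this even spread. Every agent has an MMS partition of *all* the chores, so she could take a bundle far from where we need her. We prevent this with auxiliary bundles whose counting error is only polynomial in $D$. Consecutive scales then differ by a factor $D^{O(1)}$, and $D^{O(D)}$ agents suffice.

### 1.2 Related Works

Lower bounds for approximate MMS also apply to AMMS. For chores, these are $44/43$ for three agents [8], $31/30$ for four [4], and $1+\Omega(1/\log n)$ for large $n$ [7].

The closest work is by Farhat [5]. He constructs goods instances with two types in which $\Omega(\log^*n)$ agents must miss their shares. All values are close to $1/3$, and the MMS partitions consist of triples. Replacing each value $v$ by the cost $2/3-v$ gives an $\Omega(\log^*n)$ lower bound for AMMS. Thus the fact that $\alpha$ is unbounded already follows from his work, and our contribution is the growth rate.

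On the positive side, $n+O(\log^2n)$ bundles suffice for ordinal MMS with goods [6]. Ordinal MMS for chores is studied in [10], and MMS with discarded chores in [13, 14].

**Bin packing.** Farhat builds on OpenAI's proof that the configuration LP of bin packing has unbounded additive gap [16]. That gap was quantified as $\Omega(\log^*n)$ by Doron-Arad [3] and as $\Omega(\sqrt{\log n/\log\log n})$ by Ripatti [18]. The upper bound is $O(\log n)$ [9]. These lower bounds start from a fractional packing, whereas an MMS instance needs an integral partition for each agent. Our bound exceeds them, but it relies on many cost functions and does not improve the bin packing gap.

Three ingredients of our proof come from earlier work. Common costs with small personal perturbations go back to Kurokawa, Procaccia and Wang [11]. Encoding several counts in the digits of one number is standard in hardness reductions. Our last step, which descends through nested intervals and counts at one threshold, is the kind of argument used by Ripatti [18]; a related descent gives the discrepancy lower bound for three permutations [15]. The proofs below use no result from these papers.

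## 2 Preliminary

An instance has a set $M$ of $m$ chores and $n$ agents with nonnegative additive costs $c_i$. We write $[k]=\{1,\dots,k\}$. An allocation is a partition $(X_1,\dots,X_n)$ of $M$.

**Definition 2.1 (MMS).** Let $\mathsf{MMS}_i(M,d)$ be the minimum of $\max_j c_i(P_j)$ over all partitions $(P_1,\dots,P_d)$ of $M$. Put $\mathsf{MMS}_i=\mathsf{MMS}_i(M,n)$. An allocation is *1-out-of-$d$ MMS* if $c_i(X_i)\le\mathsf{MMS}_i(M,d)$ for all $i$.

**Definition 2.2 ($\alpha$-AMMS).** An allocation is *$\alpha$-AMMS* if some agent $i$ has $c_i(X_i)\le\alpha\cdot\mathsf{MMS}_i$ and every other agent $j$ has $c_j(X_j)\le\mathsf{MMS}_j$.

A *feasible partial allocation* consists of disjoint, possibly empty bundles $X_1,\dots,X_n$ with $c_i(X_i)\le\mathsf{MMS}_i$. Its *remainder* is $R=M\setminus\bigcup_iX_i$. Emptying the exceptional bundle of an AMMS allocation gives a feasible partial allocation, so it suffices to show that remainders are expensive.

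We specify our instance through its MMS partitions and derive the costs from them.

**Definition 2.3 (Blueprint).** In a *blueprint*, $n$ chores are *anchors* and the others are *ordinary*. Each ordinary chore $e$ has a nonzero weight $w(e)\in\mathbb Z_{\ge0}^f$. Each type has an ordered *list* of $n$ bundles that partition $M$, with one anchor in each bundle. For every anchor, the total weight of the ordinary chores in its bundle must be the same in all lists. This vector is the anchor's *demand*.

Fix integers $C_j\ge1$ that bound all demands in coordinate $j$. Put $\Gamma_0=2$ and $\Gamma_j=(C_j+1)\Gamma_{j-1}$.

A bundle is *$j$-exact* if it has exactly one anchor and its ordinary chores match that anchor's demand in coordinates $1,\dots,j$. It is *exact* if it is $f$-exact.

**Lemma 2.4.** *For every blueprint there are additive costs for the types, and an additive function $\varphi\ge0$, such that $\mathsf{MMS}_i>0$ and $c_i(X)\ge\varphi(X)\cdot\mathsf{MMS}_i$ for all $i$ and $X$. Every feasible partial allocation, with remainder $R$, has the following properties.*

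**(a)** *The number $\nu_j$ of bundles that are not $j$-exact is at most $2\varphi(R)\Gamma_j$. Outside the $j$-exact bundles there are exactly $\nu_j$ anchors, and the ordinary chores there weigh at most $\nu_jC_{j'}$ in total in each coordinate $j'\le j$.*

**(b)** *A $j$-exact bundle is exact if its anchor has zero demand in all coordinates after $j$.*

**(c)** *(Order rule.) In an exact bundle held by an agent of type $\ell$, no chore appears later in list $\ell$ than the anchor does.*

*Proof.* Add a coordinate $0$ with $C_0=1$, in which anchors weigh $1$ and ordinary chores weigh $0$. In each coordinate $j\ge1$, give an anchor the weight $C_j$ minus its demand. A bundle $X$ is then $j$-exact if and only if $w_{j'}(X)=C_{j'}$ for $0\le j'\le j$. Define

$$\varphi_j(X)=\sum_{j'=0}^{j}\frac{w_{j'}(X)}{\Gamma_{j'}},\qquad \varphi=\varphi_f,\qquad \mu=1-\frac1{\Gamma_f}.$$

Telescoping gives $\sum_{j'\le j}C_{j'}/\Gamma_{j'}=1-1/\Gamma_j$. Hence exact bundles have $\varphi=\mu$, and $\varphi_j(M)=n(1-1/\Gamma_j)$.

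Let $P$ be the $s$-th bundle of list $\ell$. For type $\ell$, the cost of a chore $e\in P$ is

$$\begin{cases}\varphi(e)+\varepsilon m^s&\text{if $e$ is ordinary,}\\ \varphi(e)-\varepsilon(|P|-1)m^s&\text{if $e$ is the anchor.}\end{cases}$$

Choose $\varepsilon>0$ so that the absolute values of each type's perturbations sum to at most $\Gamma_f^{-2}$. A nonempty set has $\varphi(X)\ge1/\Gamma_f$, so $c_i(X)\ge\mu\varphi(X)$. Every bundle of an agent's own list costs her exactly $\mu$. Her total cost is therefore $n\mu$, and $\mathsf{MMS}_i=\mu$.

Now fix a feasible partial allocation. Each bundle has $\varphi(X_i)\le\mu+\Gamma_f^{-2}<1$. Since $\varphi_j(X_i)$ is a multiple of $1/\Gamma_j$, it is at most $1-1/\Gamma_j$.

For (a), the $n$ nonnegative differences $(1-1/\Gamma_j)-\varphi_j(X_i)$ sum to $\varphi_j(R)\le\varphi(R)$. At most $\varphi(R)\Gamma_j$ of them are nonzero. A bundle whose differences vanish at all indices $0,\dots,j$ is $j$-exact. The bound on $\nu_j$ follows from $\Gamma_0+\dots+\Gamma_j\le2\Gamma_j$. Removing the $j$-exact bundles from $M$ leaves weight exactly $\nu_jC_{j'}$ in each coordinate $0\le j'\le j$, which gives the second statement.

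For (b), the bundle weighs at least $C_{j'}$ in every coordinate $j'$. Since its $\varphi$-value is at most $\mu$, equality holds throughout.

For (c), suppose the anchor is in position $s$. A chore in a later position has perturbation at least $\varepsilon m^{s+1}$. This outweighs the only negative perturbation in the bundle, so the cost would exceed $\mu$. ∎

## 3 A Lower Bound of $(D-1)/96$ for $D$ Types

**Theorem 3.1.** *There is a constant $c\ge1$ with the following property. For all integers $D\ge2$ and $n\ge D^{cD}$, there are an instance with $n$ agents, $D$ types and $O(Dn)$ chores, and an additive function $\varphi\ge0$, such that:*

1. *$\mathsf{MMS}_i>0$ and $c_i(X)\ge\varphi(X)\cdot\mathsf{MMS}_i$ for every agent $i$ and bundle $X$;*
2. *the remainder of every feasible partial allocation has $\varphi(R)\ge(D-1)/96$.*

*In particular, the instance has no $\alpha$-AMMS allocation with $\alpha<(D-1)/96$.*

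The blueprint has four main kinds of bundles.

- *Core bundles* hold the chores on which the loss occurs.
- *Mixers* force each type to spread evenly over the core.
- *Counters* stop one type from replacing another in the core.
- *Storage bundles* force a $1/O(D)$ fraction of each minority type into the core.

### 3.1 The Instance

**Parameters.** The following integers are $D^{O(1)}$:

$$B=4D(D-1),\qquad F=4(5D+2)^4,\qquad \Gamma=48(BF+1)^{12},$$

$$S=2D\Gamma^2,\qquad \Delta=9D^2S,\qquad q=4\Delta+4,\qquad K=30Dq^2\Delta.$$

The scales are $d_\ell=K^{D-1-\ell}$ for $0\le\ell<D$, and $d_D=0$. The following integers are $D^{O(D)}$:

$$H=(B+1)^{2D},\qquad Q=3qd_0H,\qquad E=S(Q+BH+1)^2,\qquad W=(4D+6)Q+H.$$

Choose $c$ so that $D^{cD}\ge W\big(W+2\Delta+(6D+2)E\big)$ for all $D\ge2$. Put $G=\lfloor n/W\rfloor$ and $L=2QG$. Then

$$n-WG<G\qquad\text{and}\qquad 2\Delta+(6D+2)E\le G.\tag{1}$$

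For $1\le\ell<D$, the number of agents of type $\ell$ is the integer

$$n_\ell=\frac{L}{qd_\ell}\ge6HG.\tag{2}$$

These numbers sum to at most $2L/q<n$. All other agents have type $D$.

**The two rows.** The core anchors are $z^r_t$, for $r\in\{1,2\}$ and $t\in[L]$. Type $\ell$ merges the two rows, keeping each in increasing order of $t$. It places $z^1_t$ before $z^2_{t'}$ exactly when $(q-1)(t-d_\ell)<t'$. Let $\rho_\ell(z)\in[2L]$ be the position of $z$ in this order. Explicitly,

$$\rho_\ell(z^1_t)=t+\min\{L,\max\{0,(q-1)(t-d_\ell)\}\},$$

$$\rho_\ell(z^2_t)=t+\min\{L,\lceil t/(q-1)\rceil-1+d_\ell\}.$$

Write $\rho=\rho_D$. For all $t$,

$$\rho_\ell(z^1_t)\le\rho(z^1_t)\qquad\text{and}\qquad\rho(z^2_t)\le\rho_\ell(z^2_t)\le\rho(z^2_t)+d_\ell.\tag{3}$$

Since $L\ge2qd_0$, for $d_0\le t\le2d_0$ we also have

$$\rho(z^1_t)=qt\qquad\text{and}\qquad\rho_\ell(z^1_t)=qt-(q-1)d_\ell.\tag{4}$$

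**Core bundles, mixers and counters.** List $\ell$ contains the bundles below. Here $r\in\{1,2\}$, $t\in[L]$ and $j\in[D]\setminus\{\ell\}$. A symbol that occurs several times in a list stands for distinct copies of equal weight, assigned to its occurrences arbitrarily.

| Bundle | Anchor | Ordinary chores (keys are added below) |
|---|---|---|
| core | $z^r_t$ | $x_{\rho_\ell(z^r_t)},\ u^r_{\ell,t},\ \bar u_\ell$ |
| own mixer | $a_{\ell,t}$ | $u^1_{0,t},\ u^2_{0,t},\ v_{\ell,2t-1},\ v_{\ell,2t},\ \tau_0$ |
| foreign mixer | $a_{j,t}$ | $u^1_{j,t},\ u^2_{j,t},\ v_{j,t},\ v_{j,L+t},\ \tau_j$ |
| own counter ($L$ times) | $b_\ell$ | $\bar u_0,\ \bar u_0,\ \tau_\ell$ |
| foreign counter ($L$ times for each $j$) | $b_j$ | $\bar u_j,\ \bar u_j,\ \tau_{D+1}$ |

These bundles use the same chores in every list. In particular, there are $2L$ copies of each of $\bar u_0,\dots,\bar u_D$, there are $L$ copies of each of $\tau_0,\dots,\tau_D$, and there are $(D-1)L$ copies of $\tau_{D+1}$.

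**Shapes and keys.** Call the chores $v$ and $\tau$ *markers*. For each $j\in[D]$, form four *classes*:

- the anchors $a_{j,t}$;
- the copies of $b_j$;
- the *low* markers $v_{j,t}$ with $t\le L$;
- the *high* markers $v_{j,t}$ with $t>L$.

The copies of each of $\tau_0,\dots,\tau_{D+1}$ form one more class. Number the classes $1,\dots,5D+2$. The *shape* of a mixer or counter is the multiset of class numbers of its anchor and markers.

In list $\ell$, for each $j\in[D]$, split the mixers with anchors $a_{j,t}$ according to whether $t\le L/2$. Split the counters with anchor $b_j$ into two halves as well. This gives $4D$ *groups*, each of $L/2$ bundles with a common shape. Number them $g=1,\dots,4D$. To each bundle of group $g$ add two *keys of type $\ell$*, namely a copy of $\kappa^+_{\ell,g}$ and a copy of $\kappa^-_{\ell,g}$.

The keys of the two groups of own mixers are called *special*. Define

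$$h(\ell,g)=\begin{cases}(B+1)^{2\ell-2}&\text{if the keys $\kappa^\pm_{\ell,g}$ are special,}\\ (B+1)^{2\ell-1}&\text{otherwise,}\end{cases}\qquad h_\ell=\sum_{j\ne\ell}\sum_{g}h(j,g).$$

The sum has $B$ terms, so $0<h_\ell<H$.

**Storage, spare and idle bundles.** List $\ell$ must also contain the keys of the other types. Introduce *gauges* $y^+_p,y^-_p,\bar y^+_p,\bar y^-_p$ for $p\in[Q+H]$, with $G$ copies each.

For each sign and each $p\in[Q]$, list $\ell$ has $G$ *storage bundles*

$$\{o^\pm_p,\ y^\pm_{p+H-h_\ell},\ \bar y^\pm_{p+h_\ell}\}\ \cup\ \{\kappa^\pm_{j,g}: j\ne\ell,\ g\in[4D]\},$$

with anchor $o^\pm_p$. Since $QG=L/2$, these use all keys of the other types.

There are $H$ indices $p$ for which $y^\pm_p$ is still unused. The unused indices of $\bar y^\pm$ are exactly their reflections $p^*=Q+H+1-p$. For each such $p$, list $\ell$ has $G$ *spare bundles*

$$\{o^*,\ y^+_p,\ y^-_p,\ \bar y^+_{p^*},\ \bar y^-_{p^*}\},$$

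with anchor $o^*$.

The list now has $(2D+3)L+HG=WG$ bundles. Complete it with $n-WG$ *idle bundles*, each consisting of a single anchor. There are $4D^2L=O(Dn)$ keys and $O(n)$ other chores.

**The order of list $\ell$.** The bundles appear in the following order. Ties are broken arbitrarily.

1. Own mixers by increasing $t$, then own counters.
2. Foreign mixers with $j<\ell$ in lexicographic order of $(j,t)$, then foreign counters with $j>\ell$ by decreasing $j$.
3. Core bundles by increasing $\rho_\ell$.
4. Foreign mixers with $j>\ell$ in lexicographic order of $(j,t)$, then foreign counters with $j<\ell$ by decreasing $j$.
5. Storage bundles by increasing $p$.
6. Spare and idle bundles.

Consequently, in every list:

- the chores $x_s$ appear by increasing $s$;
- for each $r$, the chores $u^r_{j,t}$ appear in lexicographic order of $(j,t)$;
- the chores $\bar u_j$ appear in the order $j=0,D,D-1,\dots,1$.

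**Weights.** There are $f=18$ coordinates. Unspecified weights are zero.

- Coordinates 1–4 count the chores $x$, $u^1$, $u^2$ and $\bar u$, respectively.
- Coordinates 5–11 count the markers, $\kappa^+$, $\kappa^-$, $y^+$, $y^-$, $\bar y^+$ and $\bar y^-$, respectively.
- In coordinate 12, $\kappa^+_{\ell,g}$ weighs $\lambda(\ell,g)$ and $\kappa^-_{\ell,g}$ weighs $4D^2-\lambda(\ell,g)$. Here $\lambda(\ell,g)=(g-1)D+\ell$ for odd $g$, and $\lambda(\ell,g)=gD+1-\ell$ for even $g$. The map $\lambda$ is injective, and $\sum_g\lambda(\ell,g)$ does not depend on $\ell$.
- In coordinate $12+\omega$, for $\omega\in[4]$, a marker of class $\chi$ weighs $\chi^\omega$. The key $\kappa^+_{\ell,g}$ weighs $F-\sum\chi^\omega\ge0$, where the sum is over the shape of its group.
- In coordinates 17–18, a key $\kappa^+_{\ell,g}$ with $h=h(\ell,g)$ weighs $(h,H-h)$, and $\kappa^-_{\ell,g}$ weighs $(H-h,h)$. The gauges $y^+_p,\bar y^-_p$ weigh $(p,0)$, and $y^-_p,\bar y^+_p$ weigh $(0,p)$.

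**Observation 3.2.** *This is a blueprint. We may take $(C_1,\dots,C_4)=(1,1,1,2)$, $C_5=\dots=C_{16}=BF$ and $C_{17}=C_{18}=Q+BH$. Then $\Gamma_4=48$ and $\Gamma_{16}=\Gamma$.*

*Proof.* We check that demands do not depend on the list. This is immediate in the counting coordinates 1–11. Core and idle anchors have zero demand in the remaining coordinates.

A mixer or counter anchor of class $\chi$ has demand $4D^2$ in coordinate 12, demand $F-\chi^\omega$ in coordinate $12+\omega$, and demand $(H,H)$ in coordinates 17–18.

For a storage anchor, coordinate 12 is handled by the constancy of $\sum_g\lambda(j,g)$. For coordinate $12+\omega$, add the $\omega$-th powers over the shapes of all $4D$ groups of list $j$, and multiply by $L/2$. The result is the sum of $\chi^\omega$ over all markers and all mixer and counter anchors, so it does not depend on $j$. In coordinates 17–18, the anchor $o^+_p$ has demand $(p+H,\,p+BH)$, and $o^-_p$ has the reversed pair.

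Finally, $o^*$ has zero demand in coordinates 12–16 and demand $(Q+H+1,\,Q+H+1)$ in coordinates 17–18. All these demands satisfy the stated bounds. ∎

### 3.2 Proof of the Lower Bound

Take the costs and the function $\varphi$ from Lemma 2.4. This gives part 1 of Theorem 3.1. Fix a feasible partial allocation. We may assume $\varphi(R)\le D$, since otherwise part 2 holds.

We name an exact bundle after its anchor: core bundle, mixer, and so on. An exact mixer with anchor $a_{j,t}$, or counter with anchor $b_j$, is *own* if its holder has type $j$, and *foreign* otherwise.

**Lemma 3.3.**

**(a)** *A 4-exact bundle with anchor $z^r_t$ is exact. Its other chores are one $x$, one $u^r$ and one $\bar u$.*

**(b)** *A 16-exact bundle with a mixer or counter anchor is exact. If its holder has type $\ell$, then for some $g$ its keys are $\kappa^+_{\ell,g}$ and $\kappa^-_{\ell,g}$, and it has the shape of group $g$ of list $\ell$.*

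**(c)** *An exact storage bundle held by type $\ell$ has no key of type $\ell$. For every $j\ne\ell$, it has two special keys and $4D-2$ other keys of type $j$. All its keys have the sign of its anchor.*

**(d)** *At most $S$ chores of the forms $x,u,\bar u,v,\tau$ lie outside the exact core bundles, mixers and counters. At most $E$ chores lie outside the exact bundles, and at most $E$ bundles are not exact.*

*Proof.* Part (a) follows from Lemma 2.4(b) and the counting coordinates.

For (b), the counting coordinates give one key of each sign and no gauge. By coordinate 12, the two keys have the same pair of indices, say $(j,g)$. They contribute $(H,H)$ in coordinates 17–18, so the bundle is exact. If $j\ne\ell$, these keys appear in the storage part of list $\ell$, contrary to the order rule. Thus $j=\ell$.

By coordinates 13–16, the shape of the bundle and the shape of group $g$ have the same first four power sums. Both consist of at most four positive integers. After padding with zeros, Newton's identities show that they coincide.

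For (c), consider the anchor $o^+_p$; the other sign is symmetric. The bundle has $B$ keys of sign $+$ and two gauges $y^+_{p_1},\bar y^+_{p_2}$. Let $h$ be the sum of the $h$-values of its keys. Coordinates 17–18 give

$$p_1=p+H-h,\qquad p_2=p+h.$$

The order rule gives $p_1\le p+H-h_\ell$ and $p_2\le p+h_\ell$. Hence $h=h_\ell$. There are only $B$ keys, so the digits of $h$ in base $B+1$ are the numbers of special and other keys of each type. This proves (c).

For (d), every ordinary chore is counted in one of coordinates 1–11. By Lemma 2.4(a), for $j\in\{16,18\}$, the number of chores outside the $j$-exact bundles is at most

$$\nu_j(1+C_1+\dots+C_{11})\le\nu_j\Gamma\le2D\Gamma_j\Gamma.$$

The last quantity is $S$ for $j=16$ and $E$ for $j=18$. In particular $\nu_{18}\le E$. A 16-exact bundle containing a chore of one of the listed forms has a core, mixer or counter anchor. It is therefore exact by (a) or (b). ∎

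Let $m^r_\ell(t)$ be the number of exact core bundles held by type $\ell$ whose anchor is $z^r_{t'}$ with $t'>t$. The next lemma is the purpose of all the auxiliary bundles. We prove it in Section 3.3.

**Lemma 3.4 (Even spread).** *There are numbers $s_1,\dots,s_D$ such that, for all $\ell\in[D]$, $r\in\{1,2\}$ and integers $0\le t\le L$,*

$$\big|m^r_\ell(t)-s_\ell(1-t/L)\big|\le\Delta.$$

*For $\ell<D$, they satisfy $n_\ell/(10D)\le s_\ell\le n_\ell$.*

In particular, among any $J$ consecutive anchors of one row, the number lying in exact bundles of type $\ell$ is within $2\Delta$ of $Js_\ell/L$. By (2),

$$\frac1{10Dqd_\ell}\le\frac{s_\ell}L\le\frac1{qd_\ell}\qquad(\ell<D).\tag{5}$$

**Proof of Theorem 3.1.** Consider an exact core bundle with anchor $z$, held by type $\ell$. We say that it *loses* an integer $\theta$ if $\rho_\ell(z)\le\theta<\rho(z)$. It *gains* $\theta$ if $\rho(z)\le\theta<\rho_\ell(z)$. Bundles of type $D$ do neither.

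We construct nested intervals of integers $I_0\supseteq I_1\supseteq\dots\supseteq I_{D-1}$ with $|I_\ell|=d_\ell$. For $\ell\ge1$, they will have two properties:

- some bundle of type $\ell$ loses every integer in $I_\ell$;
- no bundle of type $\ell$ gains an integer in $I_\ell$.

Start with $I_0=[qd_0,\,qd_0+d_0)$. Suppose that $I_{\ell-1}=[\theta_0,\,\theta_0+Kd_\ell)$ has been chosen. Consider the indices $t$ with

$$\theta_0+(q-1)d_\ell\le qt\le\theta_0+Kd_\ell.$$

They are consecutive, they lie in $[d_0,2d_0]$, and there are at least $(K/q-1)d_\ell$ of them. By (5), the number of the corresponding anchors $z^1_t$ in exact bundles of type $\ell$ is at least

$$\frac{K/q-1}{10Dq}-2\Delta=\Delta-\frac1{10Dq}>0.$$

Pick one such anchor. By (4), its bundle loses every integer in

$$I=[\,qt-(q-1)d_\ell,\ qt\,)\subseteq I_{\ell-1}.$$

By (3), a bundle of type $\ell$ that gains an integer in $I$ has an anchor $z^2_{t'}$ with $qt-qd_\ell<\rho(z^2_{t'})<qt$. These anchors lie among $qd_\ell$ consecutive anchors of the second row. By (5), there are at most $2\Delta+1$ such bundles.

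Split $I$ into $q-1=4\Delta+3$ consecutive blocks of length $d_\ell$. Each of these bundles gains an interval of length at most $d_\ell$, which meets at most two blocks. Some block is met by none of them. Take it as $I_\ell$.

Let $\theta$ be the integer in $I_{D-1}$. At least $D-1$ bundles lose $\theta$, and none gains it. Exactly $2L-\theta$ core anchors have $\rho(z)>\theta$. Hence at most $2L-\theta-(D-1)$ exact core bundles satisfy $\rho_\ell(z)>\theta$, where $z$ is the anchor and $\ell$ is the holder's type.

By the order rule, only these exact core bundles can contain a chore $x_s$ with $s>\theta$, and each contains at most one. There are $2L-\theta$ such chores. So at least $D-1$ of them lie outside the exact core bundles.

A 4-exact bundle containing a chore $x_s$ has a core anchor, so it is exact by Lemma 3.3(a). These $D-1$ chores therefore lie outside all 4-exact bundles. Lemma 2.4(a), applied to coordinate 1, gives

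$$D-1\le\nu_4\le2\Gamma_4\,\varphi(R)=96\,\varphi(R).$$

This proves part 2. For the last statement, let $R$ be the bundle of the exceptional agent in an $\alpha$-AMMS allocation. Part 1 gives $\alpha\ge\varphi(R)$. ∎

### 3.3 Proof of the Even Spread Lemma

All core bundles, mixers, counters and storage bundles in this subsection are exact bundles of the fixed partial allocation.

Let $s_\ell$ and $s'_\ell$ be the numbers of own mixers and own counters held by type $\ell$. For every integer $t$, let $f_\ell(t)$ be the number of foreign mixers with an anchor $a_{\ell,t'}$ such that $t'>t$. Clearly $f_\ell(0)\le L-s_\ell$.

By Lemma 3.3(b), the chores $\tau_0$ occur only in own mixers, one in each. The chores $\tau_\ell$ occur only in foreign mixers with anchors $a_{\ell,t}$ and in own counters with anchor $b_\ell$, again one in each. Lemma 3.3(d) thus gives

$$L-S\le\sum_\ell s_\ell\le L,\qquad s'_\ell\ge L-S-f_\ell(0)\ge s_\ell-S.\tag{6}$$

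We first show that foreign mixers cannot concentrate at high indices.

**Claim 3.5.** *For $0\le t\le L$, we have $f_\ell(t)\le(L-s_\ell)(1-t/L)+S$.*

*Proof.* Count the $2L-2t$ markers $v_{\ell,s}$ with $s>2t$. All but $S$ of them lie in mixers with anchors $a_{\ell,t'}$. Lemma 3.3(b) and the order rule restrict these mixers as follows.

- An own mixer has two markers $v_{\ell,s}$, both with $s\le2t'$. It contributes only if $t'>t$, and there are at most $L-t-f_\ell(t)$ such mixers.
- A foreign mixer has one low marker, of index at most $t'$, and one high marker, of index at most $L+t'$. Together, the foreign mixers contribute at most $f_\ell(2t)+f_\ell(2t-L)$.

Therefore $2L-2t-S\le2(L-t-f_\ell(t))+f_\ell(2t)+f_\ell(2t-L)$, that is,

$$2f_\ell(t)\le f_\ell(2t)+f_\ell(2t-L)+S.$$

Let $\psi(t)=f_\ell(0)\min\{1,\max\{0,1-t/L\}\}$. For $0\le t\le L$, we have $2\psi(t)=\psi(2t)+\psi(2t-L)$. The difference $\xi=f_\ell-\psi$ vanishes outside the open interval $(0,L)$, and at most one of $2t$ and $2t-L$ lies in that interval. Hence $2\max\xi\le\max\xi+S$, so $\xi\le S$. ∎

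The next claim transfers this bound from the mixers to the core.

**Claim 3.6.** *For all $\ell$, $r$ and $0\le t\le L$, we have $|m^r_\ell(t)-s_\ell(1-t/L)|\le\Delta$.*

*Proof.* Put $A^r_\ell=\sum_{j>\ell}(m^r_j(0)-s_j)$. Count the $(D-\ell+1)L-t$ chores $u^r_{j,t'}$ with $(j,t')$ lexicographically after $(\ell,t)$.

By the order rule, no own mixer contains one of them. A foreign mixer can contain one only if the index of its anchor is after $(\ell,t)$. A core bundle of type $j$ with anchor $z^r_{t'}$ can contain one only if $(j,t')$ is after $(\ell,t)$. Each of these bundles contains at most one. Thus

$$(D-\ell+1)L-t-S\le\sum_{j>\ell}\big(L-s_j+m^r_j(0)\big)+f_\ell(t)+m^r_\ell(t).$$

Together with Claim 3.5, this gives

$$m^r_\ell(t)+A^r_\ell\ge s_\ell(1-t/L)-2S.\tag{7}$$

At $t=L$, it reads $A^r_\ell\ge-2S$.

To bound $A^r_\ell$ from above, count the $2\ell L$ copies of $\bar u_1,\dots,\bar u_\ell$. By the order rule, only two kinds of exact bundles can contain them. Foreign counters with anchors $b_j$, $j\le\ell$, contain at most two each. Core bundles of types $j\le\ell$ contain at most one each. Hence

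$$2\ell L-S\le\sum_{j\le\ell}\big(2(L-s'_j)+m^1_j(0)+m^2_j(0)\big).$$

Using (6), we obtain

$$\sum_{j\le\ell}\big(m^1_j(0)+m^2_j(0)-2s_j\big)\ge-(2D+1)S.$$

The same sum over all $j\in[D]$ is at most $2L-2(L-S)=2S$. It follows that $A^1_\ell+A^2_\ell\le(2D+3)S$, and so $A^r_\ell\le(2D+5)S$ for each $r$. Substituting in (7),

$$m^r_\ell(t)\ge s_\ell(1-t/L)-(2D+7)S.$$

For the upper bound, note that $\sum_jm^r_j(t)\le L-t$. Apply the lower bound to every $j\ne\ell$ and use (6). This gives

$$m^r_\ell(t)\le s_\ell(1-t/L)+S+(D-1)(2D+7)S.$$

Both errors are at most $9D^2S=\Delta$. ∎

It remains to show that a minority type cannot avoid the core.

**Claim 3.7.** *For $\ell<D$, we have $n_\ell/(10D)\le s_\ell\le n_\ell$.*

*Proof.* The upper bound holds because each agent has one bundle. Let $\pi^\pm$ be the number of storage bundles of each sign held by type $\ell$. The other types hold between $L/2-\pi^\pm-E$ and $L/2-\pi^\pm$ storage bundles of that sign.

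There are $L$ special keys of type $\ell$ of each sign. By Lemma 3.3(c), storage bundles contain at most $L-2\pi^\pm$ of them. At most $E$ lie outside the exact bundles. By Lemma 3.3(b), the rest lie in own mixers of type $\ell$, one in each. Therefore

$$2\pi^\pm\le s_\ell+E.\tag{8}$$

There are $2DL$ keys of type $\ell$ and sign $+$. Storage bundles contain at least $4D(L/2-\pi^+-E)$ of them. Every mixer or counter held by type $\ell$ needs one. By (8), type $\ell$ holds at most

$$4D(\pi^++E)\le2Ds_\ell+6DE$$

mixers and counters. Its other bundles are:

- at most $s_\ell+E$ storage bundles, by (8);
- at most $2s_\ell+2\Delta$ core bundles, by Claim 3.6;
- at most $HG+G$ spare or idle bundles, by (1);
- at most $E$ bundles that are not exact.

Adding these bounds and using (1),

$$n_\ell\le(2D+3)s_\ell+2\Delta+(6D+2)E+(H+1)G\le(2D+3)s_\ell+3HG.$$

By (2), $3HG\le n_\ell/2$. Hence $s_\ell\ge n_\ell/(4D+6)\ge n_\ell/(10D)$. ∎

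Claims 3.6 and 3.7 prove Lemma 3.4, which completes the proof of Theorem 3.1.

## 4 $\Omega(\log n/\log\log n)$ for a General Number of Agents

For large $n$, put

$$D=\left\lfloor\frac{\log(n/2)}{c\log\log n}\right\rfloor=\Theta\!\left(\frac{\log n}{\log\log n}\right).$$

Then $2\le D\le\log n$, so $D^{cD}\le n/2$. Thus Theorem 3.1 applies to any number of agents that is at least $n/2$.

**Theorem 4.1.** *There is a constant $\gamma>0$ such that, for every sufficiently large $n$, some instance with $n$ agents and $O(n\log n)$ chores has the following property. If an allocation satisfies $c_i(X_i)\le\mathsf{MMS}_i$ for all agents outside a set $A$, then*

$$\sum_{i\in A}\frac{c_i(X_i)}{\mathsf{MMS}_i}\ge\gamma\,\frac{\log n}{\log\log n}.$$

*In particular, every $\alpha$-AMMS allocation has $\alpha\ge\gamma\log n/\log\log n$.*

*Proof.* Use the instance of Theorem 3.1 and empty the bundles of the agents in $A$. The result is a feasible partial allocation with remainder $R=\bigcup_{i\in A}X_i$. The displayed sum is at least $\sum_{i\in A}\varphi(X_i)=\varphi(R)\ge(D-1)/96$. ∎

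The bound also holds when each agent's share is relaxed by computing it with fewer bundles.

**Theorem 4.2.** *There is a constant $\gamma>0$ such that, for every sufficiently large $n$ and every integer $0\le k<\gamma\log n/\log\log n$, some instance with $n$ agents and additive costs has no 1-out-of-$(n-k)$ MMS allocation.*

*Proof.* Choose $\gamma$ so that $k<(D-1)/96$. Take the instance of Theorem 3.1 with $n-k$ agents, and add $k$ agents of type $D$. Every agent's 1-out-of-$(n-k)$ share is the MMS of her type in the original instance.

Suppose an allocation meets all these shares. The bundles of the original agents form a feasible partial allocation. Its remainder consists of the $k$ added agents' bundles, each of which has $\varphi$-value at most $1$. Hence $\varphi(R)\le k<(D-1)/96$, a contradiction. ∎

## 5 Conclusion

For additive chores, the best approximate MMS ratio tends to $1$, while the best AMMS ratio grows at least as fast as $\log n/\log\log n$. No improvement of the guarantee in [17] can go below this order.

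Is $\Theta(\log n)$ the right answer? The factor $\log\log n$ in our bound arises because the spread error $\Delta$ is polynomial in $D$, which forces a polynomial ratio between consecutive scales. The growth rate for a fixed number of types also remains open. Finally, our proof is specific to chores. Lemma 2.4(b) uses the fact that a full bundle cannot absorb a further small item, and the corresponding statement fails for goods.
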